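# Sufficient dimension reduction via multiscale partial ball covariance: consistency and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Chen (2019) estimate the central subspace by maximizing ball covariance, under an ordering condition and an independence condition. We show that their identification theorem fails even for a single-index model with normal predictors. We replace their criterion by a sum of partial ball covariances over a sequence of radii. Suppose that the central subspace exists and its dimension is known. With no moment condition, the new estimator is strongly consistent in each of three cases: the independence condition holds; the predictors have a density and the regression is arbitrary; or the predictor distribution is arbitrary and the conditional law of the response is Hölder continuous in the indices, with a constant growing at most exponentially.

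We then determine when the regression can be left unrestricted. Let $\lambda$ be a σ-finite measure dominating Lebesgue measure. Consider all regressions whose predictor law is dominated by $\lambda$ and which have exactly one dimension-reduction subspace of a given dimension. A consistent estimator exists for this class if and only if the dimension-reduction subspaces of that dimension form a closed set whenever the predictor law is dominated by $\lambda$. In that case our estimator is consistent. Thus a density plus one given atom permits consistent estimation, while a density plus two does not.

**Keywords:** Ball covariance; Central subspace; Discrete predictors; Universal consistency

## 1. Introduction

Estimators of the central subspace (Cook, 1998) obtain consistency from assumptions on the predictors. Inverse regression, from Li (1991) to the high-dimensional results of Liu et al. (2026), uses moments and the linearity condition. The methods of Xia (2007), Ma and Zhu (2012) and Fertl and Bura (2021) avoid linearity but rely on regular densities and links. Methods that maximize distance covariance (Sheng and Yin, 2016; Huang et al., 2024) accept discrete predictors, but their theory requires the indices to be independent of a complementary projection. Recent proposals based on flows and optimal transport (Dong et al., 2026; Zeng and Bura, 2026) use identification and approximation conditions tailored to their criteria.

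The most general consistency theorem that we know is that of Fukumizu et al. (2009) for kernel dimension reduction. It assumes that
$$\beta\mapsto \mathrm E\big[\mathrm E\{g(Y)\mid\beta^TX\}^2\big]\ \text{ is continuous for every bounded continuous } g. \tag{1.1}$$
A single binary predictor can destroy (1.1).

Zhang and Chen (2019) sought a method that needs no moments and allows discrete predictors and a multivariate response. Their Theorems 1 and 2 state that maximizing ball covariance (Pan et al., 2019) identifies the central subspace and estimates it consistently, under the two conditions recalled in Section 2.2. We show that the first statement is false, so an improvement must change the criterion. Liu and Ruan (2024) found a different failure of dependence maximization, in kernel feature selection.

In this paper we construct one estimator that is strongly consistent under the assumptions of Zhang and Chen, with their first condition deleted. It is also consistent under (1.1), which we verify for every predictor density, and for arbitrary predictor distributions when the link is Hölder in the sense of (2.6). We then prove a converse. On every dominated class of predictor laws that contains all densities, with the regression unrestricted apart from uniqueness of the target, our estimator is consistent whenever any estimator is. To our knowledge, the result for arbitrary predictor distributions and this characterization are new.

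Several ingredients are borrowed. Banerjee et al. (2024) use balls to measure conditional dependence. The product bound in Theorem 1 is the double robustness familiar from Ma and Zhu (2012) and Shah and Peters (2020). Our negative results hide structure at a fine random scale, as do Shah and Peters (2020) and Devroye et al. (1996, Chapter 7). Le Cam and Schwartz (1960) give an abstract topological criterion for the existence of consistent estimators; ours is a concrete one for dimension reduction.

Section 2 presents the method and its consistency. Section 3 establishes the limits of consistent estimation, and Section 4 concludes. The Appendix contains the proofs.

## 2. Method

Throughout, $X\in\mathbb R^p$, $Y\in\mathbb R^q$, and $d$ is a known integer with $1\le d<p$. Let $\mathcal V$ be the compact set of $p\times d$ matrices with orthonormal columns. Write $S(\beta)$ for the column space of $\beta$ and $P_S$ for the orthogonal projection onto $S$. Put $\Delta(S,S')=\|P_S-P_{S'}\|$, in operator norm.

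### 2.1. Ball covariance

Let $(U,V)$ have law $\theta$ with marginals $\mu$ and $\nu$, and let $(U_1,V_1)$, $(U_2,V_2)$ be independent copies. If $\bar B(u,u')$ is the closed ball centred at $u$ with radius $|u-u'|$, then
$$\mathrm{BCov}^2(U,V)=\mathrm E\Big[\big\{(\theta-\mu\otimes\nu)\big(\bar B(U_1,U_2)\times\bar B(V_1,V_2)\big)\big\}^2\Big].$$

We make two changes. The balls are drawn from a fixed law, and we measure the dependence left after the index has been confined to a small ball.

Let $\Pi_l$ be the law of a closed ball in $\mathbb R^l$ with a standard normal centre and an independent standard exponential radius. Let $\omega$ be the standard normal density on $\mathbb R^d$ and $v_d$ the volume of the unit ball. For $\beta\in\mathcal V$ and $r>0$, put $F_u=\{|\beta^TX-u|\le r\}$. For balls $A'\subset\mathbb R^p$ and $A\subset\mathbb R^q$, define
$$\Gamma_r(\beta;A',A)=\int\Big[P(X\in A',Y\in A,F_u)-\frac{P(X\in A',F_u)\,P(Y\in A,F_u)}{P(F_u)}\Big]\frac{\omega(u)}{v_dr^d}\,du, \tag{2.1}$$
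with $0/0=0$. The *partial ball covariance* $\gamma_r(\beta)$ is the norm of $\Gamma_r(\beta;\cdot,\cdot)$ in $L^2(\Pi_p\otimes\Pi_q)$. It is defined for every law.

### 2.2. Sufficient dimension reduction

Call $\beta$ *sufficient*, and $S(\beta)$ a *dimension-reduction subspace*, if $Y\perp\!\!\!\perp X\mid\beta^TX$. If the central subspace exists and has dimension $d$, it is the only dimension-reduction subspace of that dimension. This uniqueness is all that we shall need from it.

For a basis $B$ of the central subspace, Zhang and Chen assume the following.

**(1)** If $B$ is split into two blocks $(B_1,B_2)$, then $\mathrm{BCov}(B_i^TX,Y)<\mathrm{BCov}(B^TX,Y)$ for $i=1,2$.

**(2)** $X=MB^TX+V$ for a matrix $M$ and a random vector $V$ independent of $B^TX$.

Their version of Condition (2) expresses $M$ through the covariance matrix of $X$. The form above is implied by theirs and needs no moments.

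**Proposition 1.** *Let $X\sim N(0,I_p)$ with $p\ge2$, and let $Y\in\{-1,1\}$ satisfy $\mathrm E(Y\mid X)=\mathrm{sign}(X_1)1\{|X_1|>\tau\}$. Fix $\rho_0\in(0,1)$. For all large $\tau$, there is a unit vector $\beta^*$ such that*
$$\mathrm{BCov}(\beta^{*T}X,Y)>\mathrm{BCov}(\beta^TX,Y)\quad\text{for every unit }\beta\text{ with }|\beta_1|\ge\rho_0 .$$

Here the central subspace is the first coordinate axis. Condition (2) holds, and Condition (1) is void because $d=1$. Nevertheless, maximizing ball covariance selects a direction almost orthogonal to the truth. The faulty step in Zhang and Chen (2019) is their Lemma 1: adding independent noise can increase ball covariance.

### 2.3. Multiscale partial ball covariance based sufficient dimension reduction

We observe $n$ independent copies of $(X,Y)$, of which at most $\epsilon_nn$ may have been replaced arbitrarily. Let $\hat\gamma_r$ be $\gamma_r$ computed from the empirical distribution. Fix radii $0<r_k\le2^{-k}$, and let
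$$\hat\beta_n\in\operatorname*{arg\,min}_{\beta\in\mathcal V}\ \sum_{k=1}^{k_n}\hat\gamma_{r_k}(\beta). \tag{2.2}$$
We always assume that
$$k_n\to\infty,\qquad \Big(\epsilon_n+\sqrt{\log n/n}\Big)\sum_{k\le k_n}r_k^{-d}\to0. \tag{2.3}$$
Such $k_n$ exist whenever $\epsilon_n\to0$. For clean data one may take $r_k=2^{-k}$ and $k_n=\lfloor(\log_2n)/(4d)\rfloor$.

To state the conditions, let $\phi(y)\in L^2(\Pi_q)$ be the function $A\mapsto1\{y\in A\}$, and define $\psi(x)\in L^2(\Pi_p)$ likewise. Let $\xi$ be uniform on the unit ball of $\mathbb R^d$ and independent of $(X,Y)$. For $r\ge0$, put $U_r=\beta^TX+r\xi$ and
$$m=\mathrm E\{\phi(Y)\mid X\},\qquad m_r=\mathrm E\{\phi(Y)\mid U_r\},\qquad h_r=\mathrm E\{\psi(X)\mid U_r\}.$$
The information lost by the reduction is
$$R(\beta)=\mathrm E\|m-m_0\|^2. \tag{2.4}$$
It vanishes exactly when $\beta$ is sufficient (Lemma 1). The roughness of the response and of the predictors, given the index, is measured by
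$$a_r(\beta)^2=\mathrm E\{\omega(U_r)\|m_0-m_r\|^2\},\qquad b_r(\beta)^2=\mathrm E\{\omega(U_r)\|h_0-h_r\|^2\}. \tag{2.5}$$
Only one of the following two conditions will be required.

**(3)** If $\beta_j\to\beta$ in $\mathcal V$ and $R(\beta_j)\to0$, then $\beta$ is sufficient.

**(4)** Some sufficient $B\in\mathcal V$ satisfies $\sum_ka_{r_k}(B)\,b_{r_k}(B)<\infty$.

**Theorem 1.** *The following hold for every law of $(X,Y)$.*

*(a) If $\beta_j\in\mathcal V$, $0<s_j\le1$ and $\gamma_{s_j}(\beta_j)\to0$, then $R(\beta_j)\to0$.*

*(b) If $\beta$ is sufficient, then $\gamma_r(\beta)\le a_r(\beta)b_r(\beta)$, and this bound tends to $0$ as $r\to0$.*

*In particular, $\Lambda(\beta)=\sum_k\gamma_{r_k}(\beta)$ is infinite whenever $\beta$ is not sufficient, while $\Lambda(B)<\infty$ under Condition (4).*

The reason for summing over radii is that $\Lambda$ is always lower semicontinuous, whereas $R$ need not be.

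**Theorem 2.** *Suppose that $\mathcal V$ contains a sufficient matrix. Then $R(\hat\beta_n)\to0$ almost surely. If Condition (3) or Condition (4) holds, then almost surely every limit point of $\hat\beta_n$ is sufficient. If, in addition, $S(B)$ is the only dimension-reduction subspace of dimension $d$, then*
$$\Delta\{S(\hat\beta_n),S(B)\}\to0\quad\text{almost surely.}$$

Let $\mathcal W(\mu,\mu')$ be the infimum of $\mathrm E\min(1,|T-T'|)$ over all couplings of $T\sim\mu$ and $T'\sim\mu'$. Call a family of laws $(\mu_u)_{u\in\mathbb R^d}$ *Hölder* if, for some $C,\alpha>0$,
$$\mathcal W(\mu_u,\mu_{u'})\le Ce^{C|u|}|u-u'|^\alpha\quad\text{whenever }|u-u'|\le1. \tag{2.6}$$
By an *elliptical law* we mean an invertible affine image of a rotation-invariant law, possibly singular.

**Corollary 1.** *Let $S(B)$ be the only dimension-reduction subspace of dimension $d$. Then $S(\hat\beta_n)$ is strongly consistent in each of the following cases.*

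*(i) The law of $X$ is absolutely continuous with respect to an elliptical law, or (1.1) holds. This includes every $X$ with a Lebesgue density.*

*(ii) The conditional law of $Y$ given $B^TX=u$ has a Hölder version. The law of $X$ is unrestricted.*

*(iii) The conditional law of $X$ given $B^TX=u$ has a Hölder version. This includes Condition (2).*

The estimator does not need to know which case applies, nor the constants in (2.6).

**Remark 1** (A categorical predictor). Let $X=(Z,D)$ and $Y=Z+D+e$, where $Z$, $e$ are standard normal, $D$ is Bernoulli$(1/2)$, and all three are independent. Condition (2) fails. The indices $D+Z/j$ lose no information in the limit, but their limit $D$ is not sufficient. Hence Condition (3) and (1.1) fail too. Corollary 1(ii) applies.

**Remark 2** (Weaker moduli). Let $\varrho(r)\to0$ as $r\to0$, however slowly. Radii with $\varrho(r_k)\le2^{-k}$ give Condition (4) for all laws with a sufficient $B$ satisfying $a_r(B)b_r(B)=O\{\varrho(r)\}$. By Theorem 1(b), each law with a sufficient matrix is covered by some choice of radii. The next section shows that no choice, and no other estimator, covers them all.

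## 3. Limits of consistent estimation

In this section the data are uncontaminated and estimators may be randomized. An estimator is *consistent on a class* if it converges in probability to the target under each law in the class. No uniformity is required.

For a σ-finite Borel measure $\lambda$ on $\mathbb R^p$, let $\mathcal P_\lambda$ be the class of laws of $(X,Y)$ with $P_X\ll\lambda$ that have exactly one dimension-reduction subspace of dimension $d$.

**Theorem 3.** *Suppose that Lebesgue measure is absolutely continuous with respect to $\lambda$. The following are equivalent.*

*(i) Some estimator is consistent on $\mathcal P_\lambda$.*

*(ii) For every law of $(X,Y)$ with $P_X\ll\lambda$, the $d$-dimensional dimension-reduction subspaces form a closed set.*

*(iii) The estimator (2.2) is strongly consistent on $\mathcal P_\lambda$.*

For example, Lebesgue measure plus one atom is equivalent to an elliptical law centred at that atom, so Corollary 1 gives consistency. Now take Lebesgue measure plus atoms at two distinct points $x_0$ and $x_1$. If $X=x_Y$ with $Y$ Bernoulli$(1/2)$, then $S$ is a dimension-reduction subspace exactly when $P_S(x_1-x_0)\ne0$. These subspaces do not form a closed set, so no estimator is consistent.

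Designs with binary coordinates require a separate argument, because their natural dominating measure is singular.

**Theorem 4.** *Let $1\le d\le p_1$, $p_2\ge1$ and $q=d$. Consider the laws for which*

- *$X=(Z,D)$, where $Z\in\mathbb R^{p_1}$ has a density and $D\in\{0,1\}^{p_2}$;*
- *there is exactly one dimension-reduction subspace $S(B)$ of dimension $d$;*
- *$Y=g(B^TX)$ for an infinitely differentiable function $g$.*

*No estimator is consistent on this class.*

Thus one binary predictor marks the boundary. Without it, no regularity of the link is needed. With it, even a smooth noiseless link is not enough, although the quantitative bound (2.6) is.

## 4. Conclusion

Summing partial ball covariances over radii gives an estimator that is consistent under the assumptions of Zhang and Chen (2019), under the continuity condition of Fukumizu et al. (2009), and for arbitrary predictors with a link satisfying (2.6). On the classes of Theorem 3, it is consistent whenever consistency is possible. The dimension $d$ is taken as known. We prove no convergence rate, and we do not study the computation of the nonconvex minimum in (2.2).

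## Appendix

The functions $\phi(y)$ and $\psi(x)$ take values in $[0,1]$. Hence they, their conditional expectations, and the differences in (2.4) and (2.5) have norm at most one. Also $\omega\le1$. Since the exponential density is at most one,
$$\|\phi(y)-\phi(y')\|^2\le\min(1,|y-y'|), \tag{A.1}$$
and the same holds for $\psi$.

We shall also use the following fact. On the convex cone $0\le x_1,x_2\le x_3$, the function $x_1x_2/x_3$ is 1-Lipschitz for the $\ell^1$ norm, because its partial derivatives are bounded by one.

### Proof of Proposition 1

Let $\beta$ be a unit vector, and put $\rho=\beta_1$, $Z=\beta^TX$ and $\pi=P(X_1>\tau)$. For an interval $I$, set
$$G(I)=P(Z\in I\mid X_1>\tau)-P(Z\in I\mid X_1<-\tau).$$
Then $P(Z\in I,Y=y)-P(Z\in I)P(Y=y)=y\pi G(I)/2$.

Let $(X',Y')$ be an independent copy, with $Z'=\beta^TX'$. The ball $\bar B(Y,Y')$ contains both response values unless $Y=Y'$. Moreover, $P(Y=Y'\mid X,X')=1/2$ outside an event of probability $4\pi^2$. Therefore, uniformly in $\beta$,
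$$8\pi^{-2}\,\mathrm{BCov}^2(Z,Y)=\mathrm E\big[G\{\bar B(Z,Z')\}^2\big]+O(\pi^2).$$
The law of the interval $\bar B(Z,Z')$ depends on neither $\beta$ nor $\tau$.

Let $\tau\to\infty$. On $\{|X_1|>\tau\}$ we have $|Z|\ge|\rho|\tau-|N|$, with $N$ standard normal and independent of $X_1$. So, for each bounded $I$, $G(I)\to0$ uniformly over $|\rho|\ge\rho_0$. The expectation then tends to zero uniformly over these $\rho$.

For $\rho=1/\tau$, the two conditional laws of $Z$ converge to $N(1,1)$ and $N(-1,1)$. These give different masses to every nondegenerate bounded interval not centred at zero. The expectation therefore has a positive limit. Take $\beta^*$ with $\beta_1^*=1/\tau$. ∎

**Lemma 1.** *A finite signed measure on $\mathbb R^l$ that vanishes on $\Pi_l$-almost every ball is zero. Consequently, $R(\beta)=0$ if and only if $\beta$ is sufficient. Also, the functions $x\mapsto\langle\psi(x),e\rangle e'$, with $e\in L^2(\Pi_p)$ and $e'\in L^2(\Pi_q)$, span a dense subspace of $L^2\{P_X;L^2(\Pi_q)\}$.*

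**Proof.** By Fubini's theorem, for some positive radius the convolution of the measure with the indicator of the centred ball vanishes almost everywhere. The Fourier transform of that indicator is analytic and not identically zero, so it is nonzero on a dense set. Hence the measure has zero Fourier transform.

For the second claim, apply this to the difference of the conditional laws of $Y$ given $X$ and given $\beta^TX$. For the third, apply it to $f\,dP_X$, where $f\in L^2(P_X)$ is orthogonal to every $\langle\psi(\cdot),e\rangle$. ∎

### Proof of Theorem 1

The density of $U_r$ is $P(F_u)/(v_dr^d)$, and the law of $(X,Y)$ given $U_r=u$ is $P(\cdot\mid F_u)$. Hence
$$\Gamma_r(\beta)=\mathrm E[\omega(U_r)\,\psi(X)\otimes\{\phi(Y)-m_r\}]=\mathrm E[\omega(U_r)\,\psi(X)\otimes(m-m_r)]. \tag{A.2}$$
Independence of $\xi$ gives $m_r=\mathrm E(m\mid U_r)=\mathrm E(m_0\mid U_r)$.

(a) Write $U^j$ and $m^j$ for $U_r$ and $m_r$ at $(\beta,r)=(\beta_j,s_j)$. By (A.2),
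$$\mathrm E\{\omega(U^j)\langle f(X),m-m^j\rangle\}\to0$$
for every $f$ in the dense subspace of Lemma 1. Since $\omega(U^j)\|m-m^j\|\le1$, the convergence extends to all square-integrable $f$, and in particular to $f(X)=m$.

As $\mathrm E(m-m^j\mid U^j)=0$, it follows that
$$\mathrm E\{\omega(U^j)\|m-m^j\|^2\}\to0.$$
Now $|U^j|\le|X|+1$, $\omega$ is bounded below on compact sets, and $\|m-m^j\|\le1$. Thus $\mathrm E\|m-m^j\|^2\to0$. Finally, $\mathrm E(m\mid\beta_j^TX)$ is the best approximation to $m$ by a function of $(\beta_j^TX,\xi)$. Therefore $R(\beta_j)\le\mathrm E\|m-m^j\|^2\to0$.

(b) If $\beta$ is sufficient, then $m=m_0$. Conditioning in (A.2) on $(U_0,\xi)$ replaces $\psi(X)$ by $h_0$. Since $\mathrm E(m_0-m_r\mid U_r)=0$, we may then subtract $h_r$:
$$\Gamma_r(\beta)=\mathrm E\{\omega(U_r)\,(h_0-h_r)\otimes(m_0-m_r)\}.$$
The Cauchy–Schwarz inequality gives $\gamma_r\le a_rb_r$.

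For every measurable $g$,
$$a_r^2\le\mathrm E\{\omega(U_r)\|m_0-g(U_r)\|^2\}, \tag{A.3}$$
because $m_r$ is a conditional mean. For bounded continuous $g$, this gives $\limsup_{r\to0}a_r^2\le\mathrm E\|m_0-g(U_0)\|^2$, which can be made arbitrarily small. So $a_r\to0$, while $b_r\le1$.

If $\Lambda(\beta)<\infty$, then $\gamma_{r_k}(\beta)\to0$, and (a) shows that $\beta$ is sufficient. The last assertion follows from (b). ∎

**Lemma 2.** *For each $r>0$, the functions $\gamma_r$ and $\hat\gamma_r$ are continuous on $\mathcal V$. Under (2.3), almost surely,*
$$\sum_{k\le k_n}\sup_{\beta\in\mathcal V}|\hat\gamma_{r_k}(\beta)-\gamma_{r_k}(\beta)|\to0 .$$

**Proof.** Fix $\beta$. For almost every $u$ we have $P(|\beta^TX-u|=r)=0$, by Fubini's theorem. For such $u$, the bracket in (2.1) is continuous at $\beta$. It is bounded by one, so dominated convergence gives continuity. This argument applies to every law, including the empirical one.

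Let $e_n$ be the largest difference between empirical and true probabilities over the sets
$$\{x\in A',\ y\in A,\ |\beta^Tx-u|\le r\},$$
where $A'$ and $A$ may also be the whole space. Each set is an intersection of three sublevel sets of quadratic polynomials, so the class has finite Vapnik–Chervonenkis dimension. For such a class, the uniform deviation of the clean empirical measure is $O(\sqrt{\log n/n})$ almost surely. This follows from the Vapnik–Chervonenkis inequality and the Borel–Cantelli lemma (Devroye et al., 1996, Chapters 12–13). Replaced observations add at most $\epsilon_n$.

The bracket in (2.1) changes by at most $4e_n$. Hence $\sup_\beta|\hat\gamma_r-\gamma_r|\le4e_n/(v_dr^d)$, and (2.3) completes the proof. ∎

### Proof of Theorem 2

The minimum in (2.2) exists by Lemma 2. On the almost sure event of that lemma, every sufficient $B$ satisfies
$$\sum_{k\le k_n}\gamma_{r_k}(\hat\beta_n)\le\sum_{k\le k_n}\gamma_{r_k}(B)+o(1). \tag{A.4}$$
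By Theorem 1(b), the right side is $o(k_n)$. Thus $\min_{k\le k_n}\gamma_{r_k}(\hat\beta_n)\to0$, and Theorem 1(a) gives $R(\hat\beta_n)\to0$. Under Condition (3), every limit point is therefore sufficient.

Suppose instead that Condition (4) holds, and let $\beta^*$ be a limit point. For each fixed $K$, continuity and (A.4) give
$$\sum_{k\le K}\gamma_{r_k}(\beta^*)\le\Lambda(B)<\infty .$$
Letting $K\to\infty$ shows that $\Lambda(\beta^*)<\infty$, so $\beta^*$ is sufficient by Theorem 1. The last claim follows from compactness of $\mathcal V$. ∎

### Proof of Corollary 1

(i) It suffices to prove that $R(\beta)=\mathrm E\|m\|^2-\mathrm E\|m_0\|^2$ is continuous, since Condition (3) then holds.

Under (1.1), expand $\phi$ in an orthonormal basis. Its coordinates $g_i$ are bounded and continuous by (A.1). Then $\mathrm E\|m_0\|^2$ is a series of continuous functions of $\beta$, dominated by $\sum_i\mathrm Eg_i(Y)^2\le1$.

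Now let $P_X\ll\lambda_0$ with $\lambda_0$ elliptical. An invertible affine change of $X$ acts homeomorphically on subspaces, so we may take $\lambda_0$ to be rotation invariant. Let $f$ and $f_A$ be the $\lambda_0$-densities of $P_X$ and $P(X\in\cdot\,,Y\in A)$. Let $T$ denote conditional expectation under $\lambda_0$ given the first $d$ coordinates. If the orthogonal matrix $O$ has $\beta$ as its first $d$ columns, then
$$\mathrm E\{P(Y\in A\mid\beta^TX)^2\}=\int\frac{\{T(f_A\circ O)\}^2}{T(f\circ O)}\,d\lambda_0 .$$

Rotations act isometrically on $L^1(\lambda_0)$, and continuous compactly supported functions are dense there. So $f\circ O$ and $f_A\circ O$ depend continuously on $O$ in $L^1(\lambda_0)$. The operator $T$ is a contraction, and the quotient is Lipschitz on the cone described above. Hence the integral is continuous in $O$. Locally $O$ can be chosen continuously in $\beta$, by Gram–Schmidt. Integration over $A$ proves continuity of $R$.

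(ii) Put $g(u)=\int\phi\,d\mu_u$, so that $m_0=g(U_0)$. By Jensen's inequality and (A.1),
$$\|g(u)-g(u')\|^2\le\mathcal W(\mu_u,\mu_{u'}).$$
Thus (A.3) gives $a_r^2\le Cr^\alpha\sup_u\omega(u)e^{C|u|}$. Since $b_r\le1$ and $r_k\le2^{-k}$, Condition (4) holds.

(iii) Exchange the roles of $a_r$ and $b_r$. Under Condition (2), take $\mu_u$ to be the law of $Mu+V$. ∎

**Lemma 3.** *If Condition (3) fails, there are a bounded Borel set $G$ with $P_X(G)>0$, a Borel function $y:G\to\{0,1\}$ and a sequence $\beta_j\to\beta^*$ with the following properties. On $G$, $y$ is a function of $\beta_j^Tx$ for every $j$. It is not $P_X$-almost everywhere on $G$ a function of $\beta^{*T}x$.*

**Proof.** Take $\beta_j\to\beta^*$ with $R(\beta_j)\to0$ and $R(\beta^*)>0$. Some coordinate $f(X)=\langle m,e\rangle$ is not almost surely a function of $\beta^{*T}X$. Along a subsequence,
$$f_j(\beta_j^TX):=\mathrm E\{f(X)\mid\beta_j^TX\}\to f(X)\quad\text{almost surely.}$$
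The numbers $c$ with $P\{f(X)=c\}=0$ are dense. For one of them, $y(X)=1\{f(X)>c\}$ is not almost surely a function of $\beta^{*T}X$. The sets
$$G_J=\big\{x:|x|\le J,\ 1\{f_j(\beta_j^Tx)>c\}=y(x)\text{ for all }j\ge J\big\}$$
increase to a set of full measure. If $y=g_J(\beta^{*T}x)$ almost everywhere on $G_J$ for every $J$, then $y=\limsup_Jg_J(\beta^{*T}x)$ almost everywhere, a contradiction. So some $G_J$ has the required properties, after the terms with $j<J$ are dropped. ∎

**Lemma 4.** *Let $\kappa$ be a measure of mass $1-\eta$ with $\eta>0$, and let $K$ be a probability measure. Suppose that an event $\mathcal E$, determined by $n$ observations and independent randomization, has probability above $0.9$ under $\kappa+\eta K$.*

*Put $N=100n^2$. Given a countable measurable partition, let $J_1,\dots,J_N$ be the cells containing $N$ independent draws from $K$. Suppose that some property of these cells has probability at least $0.99$. Define*
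$$K^*=\frac1N\sum_{i=1}^NK(\cdot\mid J_i),\qquad \eta'=\min\{\eta/2,\,1/(100n)\}.$$
*Then, for some realization with that property, $\mathcal E$ has probability above $0.8$ under every law $P\ge\kappa+(\eta-\eta')K^*$.*

**Proof.** When sampling from $\kappa+\eta K^*$, each observation from $K^*$ first chooses a uniform index $i$. The chance that an index is repeated is at most $n^2/N=0.01$. If none is repeated, these observations are independent with law $K$ after averaging over the cells.

The average probability of $\mathcal E$ thus exceeds $0.89$, and it exceeds $0.88$ for some realization with the stated property. Any $P$ as above is within total variation distance $\eta'$ of $\kappa+\eta K^*$. This costs at most $n\eta'\le0.01$. ∎

### Proof of Theorem 3

Clearly (iii) implies (i).

Assume (ii). If Condition (3) failed for a law in $\mathcal P_\lambda$, take $G$ and $y$ from Lemma 3. The law with $X\sim P_X(\cdot\mid G)$ and $Y=y(X)$, embedded in $\mathbb R^q$, would violate (ii). So Condition (3) holds, and Theorem 2 gives (iii).

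It remains to show that (i) implies (ii). Suppose that $\hat S_n$ is consistent on $\mathcal P_\lambda$ and that (ii) fails for some law. Condition (3) fails for that law, so Lemma 3 applies.

We work with finite measures on $\mathbb R^p\times\{0,1\}$. Say that $S$ *separates* such a measure if its two label components have mutually singular projections on $S$. If a probability law is separated by some subspace, then its label is a function of $x$. Its dimension-reduction subspaces are then exactly the separating subspaces.

Lemma 3 provides a boundedly supported measure $\kappa_1$ of mass $1/2$, whose $x$-marginal is dominated by $\lambda$. It is separated by subspaces $T_j\to T_*$ of dimension $d$, but not by $T_*$. Put $c=\Delta(T_1,T_*)/3>0$.

Call a measure *admissible* if it has bounded support, has $x$-marginal dominated by $\lambda$, and is separated by $T_1$ and by $T_j$ for all large $j$. Compact sets with disjoint projections on $T_*$ also have disjoint projections on $T_j$ for large $j$. Hence a sum of two admissible measures is admissible if their supports have disjoint projections both on $T_1$ and on $T_*$.

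*Step 1: measures that exclude other subspaces.* Let $S\notin\{T_1,T_*\}$ have dimension $d$. Choose $w\in S^\perp$ with $P_{T_1}w\ne0$ and $P_{T_*}w\neq0$. This is possible because $S^\perp$ is not a union of two proper subspaces.

Put equal uniform masses, with labels $0$ and $1$, on two small balls of equal radius centred at $0$ and $w$. For a small enough radius this probability measure is admissible. It is separated by no subspace near $S$, because the two projected densities overlap. Both properties survive translation. By second countability, there is a sequence $H_1,H_2,\dots$ of such measures such that every $S\notin\{T_1,T_*\}$ fails to separate at least one of them.

*Step 2: an intermediate law.* Suppose that $\kappa_k$ is admissible and has mass $1-\eta<1$. Choose $j$ so that $T_j$ separates $\kappa_k$ and $\Delta(T_j,T_*)<c$. Choose a closed ball of radius $2$, with centre $x_0$, whose projections on each of $T_1,T_j,T_*$ miss those of the support of $\kappa_k$. Let $K$ be uniform on this ball, with label $1\{|P_{T_j}(x-x_0)|\le1\}$.

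The law $\kappa_k+\eta K$ is separated by $T_j$. No other $d$-dimensional $S$ separates $K$. Indeed, take a short $w\in S^\perp$ with $P_{T_j}w\ne0$. The points $x$ for which $x$ and $x+w$ lie in the ball and have different labels form a set of positive volume.

So this law belongs to $\mathcal P_\lambda$ and has target $T_j$. By consistency, for some $n_k\ge k$ the event
$$\mathcal E_k=\{\Delta(\hat S_{n_k},T_1)>c\}$$
has probability above $0.9$ under it.

*Step 3: restoring admissibility.* Apply Lemma 4, with cells consisting of a small cube and one label. Almost surely, $N$ draws from $K$ have distinct projections on $T_1$ and on $T_*$. For small enough cubes, the closures of the selected cubes therefore have pairwise disjoint projections on both subspaces with probability at least $0.99$. On this event $\kappa_k+(\eta-\eta')K^*$ is admissible.

With the realization supplied by Lemma 4, set
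$$\kappa_{k+1}=\kappa_k+(\eta-\eta')K^*+(\eta'/2)\tilde H_k,$$
where $\tilde H_k$ is a translate of $H_k$ far enough away to keep the sum admissible. The missing mass is now $\eta'/2>0$, so the induction continues.

*Step 4: the limit.* The measures $\kappa_k$ increase to a probability law $P$ with $P_X\ll\lambda$. Mutual singularity is preserved under increasing limits, so $T_1$ separates $P$. The component $\kappa_1$ excludes $T_*$, and the components $\tilde H_k$ exclude every other subspace of dimension $d$.

Thus $P\in\mathcal P_\lambda$ has target $T_1$. By Lemma 4, $\mathcal E_k$ has probability above $0.8$ under $P$ for every $k$. This contradicts consistency. ∎

### Proof of Theorem 4

Write $Z=(Z_1,W)$ and $D=(D_1,D')$. We use only laws in which $W$ is standard normal, $D'$ is uniform, the three vectors $W$, $D'$ and $(Y_1,Z_1,D_1)$ are independent, and
$$Y=(Y_1,W_1,\dots,W_{d-1}).$$
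Such a law is specified by that of $(Y_1,Z_1,D_1)$. We regard $W$ and $D'$ as part of the estimator's randomization.

Put $L_tX=(Z_1+tD_1,W_1,\dots,W_{d-1})$ and $S_t=(\ker L_t)^\perp$. For an interval $I$, let $K(t,I)$ be a law in which $D_1$ is Bernoulli$(1/2)$, $Y_1$ is independent of $D_1$ with a positive density on $I$ and no mass elsewhere, and $Z_1=Y_1-tD_1$.

*Step 1: uniqueness.* Suppose that $Y_1$ is a function of $Z_1+tD_1$. Suppose also that the law dominates positive multiples of $K(t,I)$ for arbitrarily long intervals $I$. We claim that $S_t$ is the only dimension-reduction subspace of dimension $d$.

Let $S$ be any such subspace. Since $Y$ is a function of $X$, it is almost surely a function $G(P_SX)$. Hence $G(P_Sx)=L_tx$ for almost every $x$ with $(L_tx)_1\in I$, with respect to Lebesgue times counting measure.

Let $v\in S^\perp$ have a $D$-part that is zero or a coordinate vector. Take $I$ longer than $|(L_tv)_1|$. Then $x$ and $x+v$ both lie in the above region for a set of $x$ of positive measure, so $L_tv=0$.

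It follows that the vectors of $S^\perp$ with zero $D$-part form a space of dimension at most $p_1-d$. As $\dim S^\perp=p_1+p_2-d$, the space $S^\perp$ projects onto all the $D$-coordinates. It is therefore spanned by vectors of the kind just considered. Thus $S^\perp\subset\ker L_t$, and $S=S_t$.

*Step 2: construction.* Suppose that $\hat S_n$ is consistent on the class. Start with $\kappa_1=0$. At stage $k$, let $\kappa_k$ have mass $1-\eta<1$ and an absolutely continuous $z_1$-marginal. Let it be carried by $\{y_1=g_k(z_1),\ |z_1|\le M\}$, where $g_k$ is smooth and $M\ge k$.

Put $t=3M$ and $K=K(t,(5M,\infty))$. Under $\kappa_k+\eta K$, the index $u=Z_1+tD_1$ lies in one of the separated sets
$$[-M,M],\qquad[2M,4M],\qquad(5M,\infty).$$
On these sets $Y_1$ equals $g_k(u)$, $g_k(u-t)$ and $u$, respectively. So $Y_1$ is a smooth function of $u$. By Step 1, the law belongs to the class and has target $S_t$.

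Since $\Delta(S_t,S_0)=t/\sqrt{1+t^2}>3/4$, there is $n_k\ge k$ for which
$$\mathcal E_k=\{\Delta(\hat S_{n_k},S_0)>1/2\}$$
has probability above $0.9$ under this law.

Apply Lemma 4, with cells consisting of a short $z_1$-interval in $[2M,\infty)$ and one value of $D_1$. For short enough intervals, those selected have disjoint closures with probability at least $0.99$. On each of them, $K^*$ satisfies either $y_1=z_1$ or $y_1=z_1+t$. Set
$$\kappa_{k+1}=\kappa_k+(\eta-\eta')K^*+(\eta'/2)K(0,I_k),$$
where $I_k$ is an interval of length $k$ at positive distance to the right of all previous mass. Then $\kappa_{k+1}$ has bounded support. It is carried by the graph of a smooth function $g_{k+1}$ that agrees with $g_k$ on $[-M,M]$.

*Step 3: the limit.* The measures $\kappa_k$ increase to a probability law, and the functions $g_k$ are eventually constant in $k$ on each compact set. Under the limit law, $Z$ has a density and $Y_1$ is a smooth function of $Z_1$. The components $K(0,I_k)$ and Step 1 show that its unique target is $S_0$. Yet every $\mathcal E_k$ has probability above $0.8$, which contradicts consistency. ∎
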